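# Linear Discrepancy of Totally Unimodular Matrices via Cramer's Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of Doerr's theorem that a totally unimodular $m\times n$ matrix $A$ with $m\ge 2$ satisfies
$$\operatorname{lindisc}(A)\le\min\Big\{1-\frac1{n+1},\,1-\frac1m\Big\}.$$
The proof takes one vertex of one linear program and applies Cramer's rule. Both bounds come from counting the non-zero entries in a single column of a determinant. A closer look at that determinant, together with a matching example, gives the exact linear discrepancy of every totally unimodular matrix.

## 1 Introduction and Results

**1.1 Rounding and Linear Discrepancy.** Given $A\in\mathbb R^{m\times n}$ and $p\in[0,1]^n$, we want to round $p$ to a $0,1$ vector while changing $Ap$ as little as possible. The least possible error and its worst case are
$$\operatorname{lindisc}(A,p):=\min_{z\in\{0,1\}^n}\|A(p-z)\|_\infty,\qquad \operatorname{lindisc}(A):=\max_{p\in[0,1]^n}\operatorname{lindisc}(A,p).$$
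The latter is the *linear discrepancy* of $A$. We study it for *totally unimodular* matrices, those whose minors all lie in $\{-1,0,1\}$.

**1.2 Previous Results.** Results of Ghouila-Houri [GH62] and of Lovász, Spencer and Vesztergombi [LSV86] combine to give $\operatorname{lindisc}(A)\le1$ for such matrices. Doerr [Doe01, Doe04] found the sharp bound. For hypergraphs of hereditary discrepancy one, Bohman and Holzman [BH05] obtained the bound in terms of $n$ independently.

**THEOREM 1.1. (DOERR)** *Let $A\in\mathbb R^{m\times n}$ be totally unimodular and $p\in[0,1]^n$. Put $k:=\max\{2,\min\{m,n+1\}\}$. Then some $z\in\{0,1\}^n$ satisfies*
$$\|A(p-z)\|_\infty\le1-\frac1k .$$
*Thus the error is at most $1-\frac1{n+1}$ and, if $m\ge2$, also at most $1-\frac1m$.*

This is Theorem 1.2 of [Doe01]. The condition $m\ge2$ is omitted there but appears in [Doe04]. It is necessary, as $A=(1)$ and $p=\frac12$ show.

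Doerr's proof rests on the theorem of Hoffman and Kruskal [HK56], by which the polytope
$$P=\{x\in[0,1]^n\mid\lfloor Ap\rfloor\le Ax\le\lceil Ap\rceil\}$$
has integral vertices. He obtains the bound in $m$ by minimizing over $P$ a penalty for the rows in which $Ap$ is nearly integral. For the bound in $n$ he passes to a basis of those rows and then controls the discarded ones.

The shortest earlier argument known to us starts from the same polytope. (We recall it as the approach of [BH05] and describe it from memory.) Write $p$ as a convex combination of vertices of $P$. For $0<\delta\le\frac12$, check that the vertices with error above $1-\delta$ in a given row have total weight below $\delta$. By Carathéodory's theorem, the combination can be chosen so that some vertex has weight at least $\frac1{n+1}$. This gives the bound in $n$. The bound in $m$ takes a further step, a union bound over the rows.

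**1.3 Our Contribution.** We prove Theorem 1.1 by writing down the inequalities that $z$ should satisfy and minimizing their largest violation. The point $p$ violates them by less than $\frac1k$. The minimum is a fraction with denominator at most $k$, so it is zero.

This is the usual proof that totally unimodular systems have integral vertices, carried out with one extra column. The arguments above begin where that proof ends, whereas ours needs no tool beyond those already used in it. Carathéodory's theorem, convex combinations and the selection of special rows all disappear, and the bounds in $m$ and $n$ become the same estimate. The whole proof is in Section 3.1.

The ingredients are classical. The auxiliary program is the one from the first phase of the simplex method [Chv83]. The principle that a nearly feasible integer system is feasible, with a tolerance governed by determinants, is familiar from Khachiyan's algorithm [GL81]. Polytopes of acceptable roundings occur in the algorithmic part of [Doe01]. Our observation is that here the determinant tolerance is precisely the sharp constant.

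The method also gives an exact formula, which we have not seen in the literature. Call a matrix a *circuit* if its rows are linearly dependent but every proper subfamily of them is independent. Let $c(A)$ be the largest $k\ge2$ such that some submatrix of $A$ with $k$ rows is a circuit. If there is no such $k$, put $c(A):=2$.

**THEOREM 1.2.** *Every non-zero totally unimodular matrix $A$ satisfies*
$$\operatorname{lindisc}(A)=1-\frac1{c(A)}.$$

This is proved in Sections 4 and 5, which are not needed for Theorem 1.1.

## 2 Definitions and Notation

Throughout, $m,n\ge1$ and $A$ is a totally unimodular $m\times n$ matrix with rows $a_1,\dots,a_m$. We write $\mathbf 1$ for an all-ones vector. Inequalities, floors and ceilings of vectors are read componentwise.

A matrix in which each row is a row of $A$, a standard unit vector or zero is again totally unimodular. Indeed, expanding a minor along its unit rows shows that it is $0$, $\pm1$, or a minor of $A$ up to sign.

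A *vertex* of a linear program in $q$ variables is a feasible point at which $q$ linearly independent constraints are tight. We use two textbook facts (see [Sch86]).

- A feasible linear program in non-negative variables whose objective is bounded below attains its minimum at a vertex.
- (Cramer's rule.) If $My=d$ with $M$ and $d$ integral and $M$ non-singular, then $(\det M)\,y$ is integral.

## 3 Bounding the Linear Discrepancy

**3.1 The Proof.**

*Proof of Theorem 1.1.* Set $b:=Ap$. Let $\ell_i\le u_i$ be the least and the greatest integer within distance $1-\frac1k$ of $b_i$. They exist because $k\ge2$. It suffices to find $z\in\{0,1\}^n$ with $\ell\le Az\le u$. Consider the linear program
$$\text{minimize } t\quad\text{subject to}\quad \ell-t\mathbf 1\le Ax\le u+t\mathbf 1,\quad 0\le x\le\mathbf 1,\quad t\ge0. \tag{3.1}$$
The integers $\ell_i-1$ and $u_i+1$ are farther than $1-\frac1k$ from $b_i$, so $\ell_i-\frac1k<b_i<u_i+\frac1k$. Thus $x=p$ is feasible with some $t<\frac1k$, and (3.1) has an optimal vertex $(z,\tau)$ with $\tau<\frac1k$.

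Write $n+1$ linearly independent constraints that are tight at this vertex as
$$Nz+\tau s=d .$$
Here $M:=(N\mid s)$ is non-singular, $d$ is integral and $s\in\{-1,0,1\}^{n+1}$. Each row of $N$ is a row of $A$, a unit vector or zero, so $N$ is totally unimodular.

Suppose $\tau>0$. Then $t\ge0$ is not tight, and at most one of the two constraints belonging to each $a_i$ is tight, since $\ell_i-\tau<u_i+\tau$. So at most $m$ of the $n+1$ entries of $s$ are non-zero. Expanding $\det M$ along the column $s$ gives
$$|\det M|\le\min\{m,n+1\}\le k. \tag{3.2}$$
By Cramer's rule $\tau\,|\det M|$ is a positive integer. Hence $\tau\ge\frac1k$, a contradiction.

Therefore $\tau=0$, so $\ell\le Az\le u$ and $Nz=d$. Since $N$ has rank $n$, some $n$ of its rows have determinant $\pm1$. By Cramer's rule $z$ is integral, that is, $z\in\{0,1\}^n$. ∎

**3.2 Sharpness.** The following example is Spencer's [Spe87]. Append an all-ones row to the $n\times n$ identity matrix, so that $m=n+1$, and take $p=\frac1{n+1}\mathbf 1$. The rounding $z=0$ has error $\frac n{n+1}$ in the last row. Every other rounding has this error in one of the first $n$ rows.

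**3.3 Computation.** Any optimal vertex of (3.1) yields a rounding as in Theorem 1.1.

For completeness, here is Doerr's algorithm for a best possible rounding [Doe01, Theorem 1.4] in the present notation. The roundings with error at most $\alpha$ are the integral points of
$$\{x\in[0,1]^n\mid\lceil b-\alpha\mathbf 1\rceil\le Ax\le\lfloor b+\alpha\mathbf 1\rfloor\}.$$
All vertices of this polytope are integral by Cramer's rule. As $\operatorname{lindisc}(A,p)<1$, the least $\alpha$ for which it is non-empty is among the $2m$ numbers $b_i-\lfloor b_i\rfloor$ and $\lceil b_i\rceil-b_i$. Binary search therefore finds an optimal rounding with $O(\log(2m))$ calls to a routine that returns a vertex or reports emptiness.

## 4 A Refinement

The estimate (3.2) counts every non-zero entry of $s$, even if its cofactor vanishes. Leaving out those entries gives the upper bound in Theorem 1.2.

**LEMMA 4.1.** *If $A$ is totally unimodular, then $\operatorname{lindisc}(A)\le1-\frac1{c(A)}$.*

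*Proof.* Repeat Section 3.1 with $k:=c(A)\ge2$. Only the inequality $|\det M|\le k$ in the case $\tau>0$ needs a new reason.

Expand $\det M$ along the unit rows that come from $0\le x\le\mathbf 1$. Up to sign, this leaves $\det(B\mid s')$, where $B$ is an $r\times(r-1)$ submatrix of $A$ and $s'\in\{-1,1\}^r$. If $r=1$, this determinant is $\pm1$.

Otherwise let $\gamma\in\{-1,0,1\}^r$ be the vector of cofactors of the column $s'$. Then $\gamma\ne0$ and $\gamma^{\mathsf T}B=0$. Since $B$ has rank $r-1$, every dependence among its rows is a multiple of $\gamma$. So the rows with $\gamma_i\ne0$ form a circuit, and there are at most $k$ of them. Hence $|\det M|=|\gamma\cdot s'|\le k$. ∎

## 5 An Exact Characterization

For the lower bound we adapt the construction in [Doe01, Section 6], which treats circuits with $n+1$ rows. The additional step is to fix the coordinates outside the circuit at $0$ or $1$ in such a way that changing them cannot help.

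*Proof of Theorem 1.2.* Put $k:=c(A)$. By Lemma 4.1 it suffices to find $p$ with $\operatorname{lindisc}(A,p)\ge1-\frac1k$. If $k=2$, choose a non-zero column $j$, and let $p_j=\frac12$ and all other coordinates be $0$.

Now let $k\ge3$. Take a circuit in $A$ with $k$ rows, say the first $k$. It has rank $k-1$. Keep a set $J$ of $k-1$ of its columns that span its column space. This does not change the dependences among the rows, so we get a $k\times(k-1)$ circuit $B$.

All maximal minors of $B$ are $\pm1$, so its rows have a dependence with coefficients $\pm1$. Negating rows of $A$ changes neither total unimodularity nor the linear discrepancy. We may thus assume that the integral vector $w:=a_1+\dots+a_k$ vanishes on $J$.

Let $C$ consist of the first $k-1$ rows of $B$, and let $y\in\mathbb R^J$ solve $Cy=-\frac1k\mathbf 1$. Define
$$p_j:=\begin{cases}y_j-\lfloor y_j\rfloor&\text{if } j\in J,\\ 1&\text{if } j\notin J\text{ and }w_j>0,\\ 0&\text{otherwise.}\end{cases}$$
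Then $a_i\cdot p\equiv-\frac1k\pmod 1$ for $i<k$. The same holds for $i=k$, because $w\cdot p$ is an integer.

Let $z\in\{0,1\}^n$. By construction $w_j(p_j-z_j)\ge0$ for every $j$, so
$$\sum_{i=1}^k a_i\cdot(p-z)=w\cdot(p-z)\ge0 .$$
Some summand is therefore non-negative. Being congruent to $-\frac1k$ modulo $1$, it is at least $1-\frac1k$. ∎

A circuit with $n+1$ rows has rank $n$ and so uses all $n$ columns. For $n\ge2$, Theorem 1.2 therefore contains Doerr's description of the extremal matrices: a totally unimodular $A$ has linear discrepancy $1-\frac1{n+1}$ exactly when it has $n+1$ rows of which any $n$ are linearly independent.
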